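# A Short Proof of FDR Control in Sparsity-Induced Weak Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uematsu and Yamagata (2021) select the nonzero loadings of a weak factor model by thresholding $t$-statistics built from a debiased SOFAR estimator. Their main theorem states that this procedure asymptotically controls the false discovery rate (FDR). We show that the theorem is false as printed: the FDR tends to one in a model that meets all of its hypotheses. We then give a short, self-contained proof of a corrected theorem, with the same estimator, procedure and conclusion. The correction adds two conditions on the exponents of the model, neither of which can be dropped, and a lower bound on the penalty constant when $T<N$. It also relaxes the original rate conditions. The proof needs no strong approximation, no bivariate tail estimate, and no expansion that is uniform over all loadings.

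**Keywords.** Weak factors, Debiased SOFAR, False discovery rate, Lindeberg method, Counterexample.

## 1 Introduction

In a sparsity-induced weak factor model, the $k$th factor loads on only $N_k=\lfloor N^{\alpha_k}\rfloor$ of $N$ series, each observed for $T$ periods. Uematsu and Yamagata (2021), henceforth UY, locate the nonzero loadings with a version of the Benjamini and Hochberg (1995) procedure. Their main result, Theorem 3, asserts that its FDR is asymptotically at most the nominal level $q$. We use the numbering of their manuscript of October 28, 2021.

### 1.1 The status of the theorem

We do not prove the theorem in its printed generality, because it is false there. Two biases survive the debiasing.

- Cross-sectional correlation of the errors biases the estimated loadings by an amount that does not shrink with $T$.
- When the two leading factors have the same exponent, the $\ell_1$ penalty can rotate one into the other.

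Two steps of the original argument fail. The proof of UY's Theorem 1 applies a concentration bound for fixed weights to weights that depend on the data. Their Lemma 6 asserts that $\mathbb P(Z_1\ge z,Z_2\ge z)/\mathbb P(Z_1\ge z)^2$ is bounded in $z$ for a standard normal pair, but this ratio diverges when the correlation is positive.

### 1.2 Earlier work

UY follow Liu (2013) and Javanmard and Javadi (2019); see also Liu and Shao (2014). That approach first approximates every null statistic by a sum. It then applies Chebyshev's inequality on a grid of thresholds, using separate joint tail estimates for weakly and strongly correlated pairs. UY also use a strong approximation for martingales and the rates of a companion paper (Uematsu and Yamagata, 2023). We know of no other proof for this estimator.

Recent work treats exactly Gaussian statistics under wider dependence. There the nominal level can be exceeded (Dobriban, 2026), and Shang and Guo (2026) and Wei (2026) bound the excess.

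Both biases have precedents. Inference on principal component loadings requires an upper bound on $T$ in Bai (2003) and Zhang et al. (2026). Zheng et al. (2023) develop SOFAR inference that accounts for the orthogonality constraints, and Cui et al. (2026) document the bias of rotations such as varimax.

### 1.3 Contributions

We keep the grid and Chebyshev's inequality, and simplify the rest in two ways.

1. **The expansion is needed only for most rows.** The procedure makes at least a constant times $N_1$ discoveries, so $o(N_1)$ rows can be given up. The dependence between estimated factors and errors is then handled by the Cauchy–Schwarz inequality.
2. **Pairs need not be classified.** We replace the indicator of a rejection by a logistic function. Its derivatives are bounded by multiples of itself, so Lindeberg's (1922) replacement argument has a small *relative* error. In the Gaussian case, one matrix inequality bounds the variance of the whole count.

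The individual tools are known. Lindeberg's method with exponential smoothing appears in Chatterjee (2005). The matrix inequality is found in Guo and Zhang (2019), and Shang and Guo (2026) also use Hermite expansions for FDR bounds. Lemma 3(c) is a one-sided restricted isometry bound, proved by Maurey's sampling method in the spirit of Rudelson and Vershynin (2008) and Haviv and Regev (2015). Lemma 4 starts from the basic inequality for the lasso (Bickel et al., 2009).

We use no result of UY or of their companion paper. Our external inputs are textbook facts, including the Hoeffding and Bernstein inequalities (Vershynin, 2018), the Schur product theorem, the Davis–Kahan theorem and the Lagrange multiplier rule.

### 1.4 Notational remarks and organization

Put $L=\log N$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ and the product $\circ$ are entrywise. We abbreviate "with probability tending to one" as whp. The relations

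$$x\lesssim y,\qquad x\prec y,\qquad x\ll y$$

mean that whp $|x|\le Cy$, $|x|\le L^Cy$ and $|x|\le N^{-c}y$, respectively, for some constants $C,c>0$. A relation with a free index or vector holds for all its values simultaneously.

Sections 2 and 3 describe the model and the procedure. Section 4 states the results and Section 5 concludes. Appendix A proves the theorems from the lemmas of Appendix B.

## 2 Sparsity-Induced Weak Factor Models

We observe the $T\times N$ matrix

$$X=FB'+E,\qquad T=\lfloor N^\tau\rfloor,\quad \tau>0,$$

where $F=(f_{tk})$ is $T\times r$ and $r$ is fixed and known. The loading matrix $B=(b_{ik})$ is deterministic. Its $k$th column $b_k$ has $N_k=\lfloor N^{\alpha_k}\rfloor$ nonzero entries, where $1\ge\alpha_1\ge\dots\ge\alpha_r>0$. We set $\alpha_2=0$ if $r=1$.

Let $\mathcal S$ be the support of $B$ and let $m=Nr$. The error matrix $E=(e_{ti})$ has rows $e_t'$ and columns $E_i$, and $\sigma_i^2=\operatorname{Var}e_{ti}$.

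## 3 Inferential Methodology

### 3.1 The debiased SOFAR estimator

The SOFAR estimator $(\hat F,\hat B)$ of Uematsu et al. (2019) minimizes

$$\tfrac12\|X-\tilde F\tilde B'\|_{\rm F}^2+\eta\|\tilde B\|_1\quad\text{subject to }\tilde F'\tilde F=TI_r\text{ and }\tilde B'\tilde B\text{ diagonal}.$$

Columns are labeled in decreasing order of $\|\hat b_k\|$. Their signs do not affect the tests, and we align them with the true columns. With $\hat E=X-\hat F\hat B'$, UY's debiased estimator is

$$A=(a_{ik})=\hat B+\hat E'\hat F/T=X'\hat F/T.$$

The $t$-statistics are

$$\mathtt T_{ik}=\frac{\sqrt T\,a_{ik}}{\hat\sigma_{ik}},\qquad \hat\sigma_{ik}^2=\frac1T\sum_t\hat f_{tk}^2\hat e_{ti}^2 .$$

This is the variance estimator that UY use for their Theorem 3; see their Lemma 4.

### 3.2 Global inference for the loadings

Let $G(z)=2(1-\Phi(z))$ and $R(z)=\#\{(i,k):|\mathtt T_{ik}|\ge z\}$.

**Procedure 1 (UY).** Fix $q\in[0,1]$ and any $\bar{\mathtt t}\in[0,\sqrt{2\log m}]$. Put

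$$\mathtt t_0=\inf\{z\in[0,\bar{\mathtt t}]:mG(z)\le q\,(R(z)\vee1)\},$$

with $\mathtt t_0=\sqrt{2\log m}$ if the set is empty. Select $\hat{\mathcal S}=\{(i,k):|\mathtt T_{ik}|\ge\mathtt t_0\}$.

The false discovery proportion is $\mathrm{FDP}=|\hat{\mathcal S}\setminus\mathcal S|/(|\hat{\mathcal S}|\vee1)$, and the FDR is its expectation. The power is $\mathbb E|\hat{\mathcal S}\cap\mathcal S|/|\mathcal S|$.

## 4 Theory

The following assumptions are in force throughout.

**Assumption 1 (Factors).** $F$ is independent of $E$, $F'F=TI_r$, and $\|F\|_{\max}\le L$ whp.

**Assumption 2 (Loadings).** $B'B=\operatorname{diag}(D_1,\dots,D_r)$ with $D_k=d_k^2N_k$. The constants $d_k>0$ satisfy $d_{k-1}>d_k$ whenever $\alpha_{k-1}=\alpha_k$. Also $\|B\|_{\max}=O(1)$.

**Assumption 3 (Errors).** The vectors $e_t$ are i.i.d. and centered, with uniformly sub-Gaussian entries. The eigenvalues of $\Sigma=\mathbb Ee_te_t'$ are bounded away from zero and infinity.

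**Remark 1.** These assumptions belong to the setting of UY's Theorem 3. Independence and the eigenvalue bounds are part of the model in their Section 1.1. Their factors form a sub-Gaussian linear process, which gives the bound on $\|F\|_{\max}$. Bounded loadings are not among their numbered assumptions, but are used in their Section A.1 and Lemma 3.

UY further assume

$$\alpha_1+\frac{1\vee\tau}2<\frac{3\alpha_r+\tau}2,\qquad \frac{N_1^{3/2}\log(N\vee T)}{N_r(N_r\wedge T)}\ll1. \tag{1}$$

Their Assumption 5 asks that the error correlations $\rho_{ij}$, $i\ne j$, stay away from $\pm1$, and that all but $O(N^2/L^\xi)$ of them be $O(L^{-\xi})$ for some $\xi>1$. This already follows from the eigenvalue bounds, which give $1-|\rho_{ij}|\ge c$ and $\sum_{i,j}\rho_{ij}^2=O(N)$.

### 4.1 The asymptotic linear representation

Define

$$Z_{ik}=\frac1{\sigma_i\sqrt T}\sum_te_{ti}f_{tk}.$$

Given $F$, these variables are uniformly sub-Gaussian. Hence $\max_{i,k}|\sigma_iZ_{ik}|\le C_0\sqrt L/2$ whp, for some $C_0\ge1$ that depends only on the sub-Gaussian constant of the errors. In place of (1) we impose

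$$1-\alpha_r<\tau<\alpha_1+\alpha_r, \tag{C1}$$

$$\alpha_1>\alpha_2\quad\text{or}\quad\alpha_1=1, \tag{C2}$$

$$\eta\asymp\sqrt{TL},\quad\text{with }\eta\ge C_0\sqrt{TL}\text{ if }\tau<1. \tag{C3}$$

The lower bound in (C1) follows from (1), and the order of $\eta$ is UY's. The additions are the upper bound in (C1), condition (C2), and the constant in (C3). Conversely, (C1) and (C2) allow exponents that (1) excludes, such as $(\alpha_1,\alpha_r,\tau)=(1,1/2,1)$.

**Theorem 1 (Debiased SOFAR).** *Under (C1)–(C3), there is a random set $J$ of rows with $|J|\ll N_1$ such that, for $i\notin J$ and all $k$,*

$$|a_{ik}-b_{ik}|+|\hat\sigma_{ik}-\sigma_i|\ll1, \tag{2}$$

$$\sqrt T(a_{ik}-b_{ik})-\sigma_iZ_{ik}\ll1\quad\text{if }b_{ik}=0. \tag{3}$$

*If $\alpha_1>\alpha_2$, then (3) also holds when $b_{ik}\ne0$.*

### 4.2 FDR control and power

**Theorem 2 (FDR control).** *Apply Procedure 1 to any estimators $a_{ik},\hat\sigma_{ik}$ that satisfy (2) and (3) outside a set $J$ of rows with $|J|\ll N_1$. Then $\mathrm{FDP}\le q+o(1)$ whp, and $\limsup\mathrm{FDR}\le q$. In particular, this holds for the debiased SOFAR estimator under (C1)–(C3).*

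The first assertion places no restriction on the exponents. UY's Theorem 1 and Lemma 4 claim (2) and (3) with $J=\varnothing$. Thus Theorem 2 recovers their Theorem 3 in every model in which those two claims are true.

**Corollary 1 (Power).** *Assume (C1), (C3) and $\alpha_1>\alpha_2$. Suppose that $|b_{ik}|\ge(1+c)\sigma_i\sqrt{2\log(m)/T}$ on $\mathcal S$ for some $c>0$. Then the power of Procedure 1 with the debiased SOFAR estimator tends to one.*

### 4.3 Counterexamples

**Theorem 3 (Failure of FDR control).** *Let $q\in[0,1]$ and $\eta\asymp\sqrt{TL}$.*

*(a) Let $r=1$, $1/2\le\alpha_1<1$ and $\tau>2\alpha_1$. There is a model satisfying every hypothesis of UY's Theorem 3 in which $\mathrm{FDR}\to1$.*

*(b) Let $r=2$, $\alpha_1=\alpha_2=3/4$ and $\tau=1$, so that (1) and (C1) hold. Let the $e_{ti}$ be i.i.d. $N(0,1)$ and let $\eta\ge C_0\sqrt{TL}$. There are loadings satisfying Assumption 2 for which $\limsup\mathrm{FDR}\ge1/4$, for every $F$ satisfying Assumption 1.*

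By (a), the upper bound in (C1) cannot be raised for those one-factor models. By (b), condition (C2) cannot be dropped.

## 5 Conclusion

FDR control for the debiased SOFAR estimator follows from an expansion on most rows and one variance bound. It requires restrictions that the original statement omits. We do not claim that (C1) and (C2) are necessary in each individual model, and we do not know whether the constant in (C3) is needed.

## A Proofs of the Main Results

Rescale by putting

$$Y=X'/\sqrt T,\quad W=E'/\sqrt T,\quad U=F/\sqrt T,\quad \hat U=\hat F/\sqrt T,\quad\lambda=\eta/T .$$

Then $Y=BU'+W$ and $A=Y\hat U$, and both $U$ and $\hat U$ have orthonormal columns. The minimized objective, divided by $T$, is $\frac12\|Y-\hat B\hat U'\|_{\rm F}^2+\lambda\|\hat B\|_1$. Columns are written $u_k,\hat u_k,a_k$, and so on. Define

$$H=U'\hat U,\quad\Delta=\hat B-B,\quad\varepsilon=\|\hat B\hat U'-BU'\|_{\rm F},$$

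$$\omega^2=1+N_1/T,\qquad\|v\|_*=\|v\|_1+\sqrt{N_1}\,\|v\| .$$

Since $\alpha_1\le1$, condition (C1) implies $|\tau-\alpha_1|<\alpha_r$. Therefore

$$\omega^2\ll N_r,\qquad\omega^2\ll\sqrt{N_1N_r/T}. \tag{A.1}$$

### A.1 Proof of Theorem 1

We start from the identity

$$A=BH+WU+W(\hat U-U),\qquad\sqrt T\,(WU)_{ik}=\sigma_iZ_{ik}.$$

*Step 1: the remainder.* Let $y=\sqrt T\,W(\hat u_k-u_k)$. Let $v$ carry the signs of the $N_1$ entries of $y$ that are largest in absolute value, and be zero elsewhere. Then $\|v\|_*\le2N_1$. By (B.2), those absolute values sum to at most $N^{-2c}N_1$ whp, for some $c>0$. So at most $N^{-c}N_1$ entries satisfy $|y_i|>N^{-c}$. Outside $\ll N_1$ rows, therefore,

$$\sqrt T\,\{a_{ik}-(BH)_{ik}\}-\sigma_iZ_{ik}\ll1. \tag{A.2}$$

*Step 2: the variance.* Since $\hat\sigma_{ik}=\|\hat u_k\circ\hat E_i\|$, the triangle inequality gives

$$\bigl|\hat\sigma_{ik}-\|u_k\circ E_i\|\bigr|\le\|E\|_{\max}\|\hat u_k-u_k\|+\|\hat u_k\|_{\max}\|\hat E_i-E_i\| .$$

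The first term is $\ll1$ by Lemma 3(a), (B.1) and (A.1). For the second, note that

$$\|\hat u_k\|_{\max}\le\|u_k\|_{\max}+\|\hat u_k-u_k\|\prec\omega/\sqrt{N_r},\qquad\|\hat E-E\|_{\rm F}^2=T\varepsilon^2\prec T\omega^2 .$$

The squares of the second term thus sum over $i$ to $\prec T\omega^4/N_r\ll N_1$. By Markov's inequality and Lemma 3(a), $\hat\sigma_{ik}-\sigma_i\ll1$ outside $\ll N_1$ rows.

*Step 3: the rotation.* Let $p=\#\{k:\alpha_k=\alpha_1\}$. We claim that, if $p<r$,

$$\theta:=\max_{j\le p<k}|H_{jk}|\ll T^{-1/2}. \tag{A.3}$$

Write $x\approx y$ for $x-y\ll N_1/\sqrt T$. For $l>p$, both $\|b_l\|_*$ and $\|\hat b_l\|_*$ are $\ll N_1$, by Assumption 2 and (B.2). For $j\le p<l$, Lemma 5(b)–(d) then give

$$\hat b_l'a_j\approx\hat b_l'\hat b_j=0,\qquad b_l'\hat b_j\approx b_l'a_j\approx D_lH_{lj}\approx-D_lH_{jl}.$$

Take $j\le p<k$ with $|H_{jk}|=\theta$. By Lemma 5(a) and (c), and since $|H_{lk}|\le1$,

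$$0\approx\hat b_k'a_j=\hat b_j'a_k\approx D_jH_{jk}+\sum_{l\le p}(\Delta_j'b_l)H_{lk}-\sum_{l>p}D_lH_{jl}H_{lk}.$$

Both sums are $\ll N_1\theta$, whereas $|D_jH_{jk}|=d_j^2N_1\theta$. This proves (A.3).

*Step 4: conclusion.* Let $J$ consist of the rows excluded in Steps 1 and 2, together with the supports of the $b_l$ for $l>p$. Then $|J|\ll N_1$. Since $\|H-I\|\ll1$ and $Z_{ik}\prec1$, we obtain (2).

For $i\notin J$ we have $(BH)_{ik}=\sum_{j\le p}b_{ij}H_{jk}$. If $k>p$, then (A.2) and (A.3) give (3). If $k\le p$, condition (C2) leaves two cases.

- If $\alpha_1=1$, column $k$ has no zero entry, so (3) is vacuous.
- If $\alpha_1>\alpha_2$, then $k=p=1$ and $H_{11}-1\ll T^{-1/2}$ by Lemma 5(d). So (A.2) gives (3), whatever the value of $b_{i1}$. ∎

### A.2 Proof of Theorem 2

The function $G$ is continuous, $R$ is nonincreasing, and $mG(\sqrt{2\log m})\le1$. So in either branch of Procedure 1,

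$$mG(\mathtt t_0)\le q|\hat{\mathcal S}|+1 .$$

By (2), (3) and $Z_{ik}\prec1$, whp every zero loading with $i\notin J$ has $|\mathtt T_{ik}-Z_{ik}|\le1/L$. Lemma 2 at $z=\mathtt t_0$ now gives, whp,

$$|\hat{\mathcal S}\setminus\mathcal S|\le(q+o(1))|\hat{\mathcal S}|+O(L^3)+r|J|. \tag{A.4}$$

The $N_1$ nonzero entries of $b_1$ are bounded and have mean square $d_1^2$. A fixed positive fraction of them therefore exceed $d_1/2$ in absolute value. For those outside $J$, (2) gives $|\mathtt T_{i1}|\ge c\sqrt T>\mathtt t_0$ whp. Hence $|\hat{\mathcal S}|\ge cN_1$ whp.

Dividing (A.4) by $|\hat{\mathcal S}|$ gives $\mathrm{FDP}\le q+o(1)$ whp. The bound on the FDR follows because $\mathrm{FDP}\le1$. ∎

### A.3 Proof of Corollary 1

Here $|\mathcal S|=(1+o(1))N_1$. Since $\mathbb EZ_{i1}^2=1$, whp all but $o(N_1)$ rows in the support of $b_1$ have $i\notin J$ and $|Z_{i1}|\le L^{1/4}$. For these rows, Theorem 1 gives $|\mathtt T_{i1}|\ge(1+c-o(1))\sqrt{2\log m}>\mathtt t_0$. ∎

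### A.4 Proof of Theorem 3

**Part (a).** Write $n=N_1$ and drop the column index. Let $M=\lfloor N^\beta\rfloor$ with $\alpha_1<\beta<\min(1,\tau-\alpha_1)$. Take disjoint sets $S$ and $P$ of $n$ and $M$ rows. Let the $f_t$ be independent random signs, and put

$$b=\mathbf 1_S,\qquad v=\mathbf 1_S/\sqrt n+\mathbf 1_P/\sqrt M,\qquad e_t\sim N(0,I+vv').$$

The factors are i.i.d. and sub-Gaussian, and $F'F=T$ exactly. The eigenvalues of $\Sigma$ lie in $[1,3]$, and all correlations between distinct series are at most $1/n$. Since $\tau>1$, condition (1) reduces to $\alpha_1>0$ and $L/\sqrt n\ll1$. Thus all of UY's hypotheses hold.

By (B.1), $\|\hat b-b\|\prec1$ and $\|\hat u-u\|\ll1$. Consequently

$$v'\hat b=(1+o(1))\sqrt n,\qquad\|\hat b\|_1\le n+\sqrt N\|\hat b-b\|\prec n,\qquad\|\hat u\|_{\max}\ll1 .$$

Minimizing over each argument separately shows two things. First, $\hat b$ is obtained from $a$ by soft thresholding, so $|\hat b_i|\le|a_i|$. Second, $Y'\hat b=\kappa\hat u$ with $\kappa=\|Y'\hat b\|$, so $\kappa a=YY'\hat b$. Here $\kappa\lesssim n$, because $\|W\|\prec1$ by Lemma 3(c).

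The rows of $X$ are i.i.d. with sub-Gaussian entries, so Bernstein's inequality gives $\|YY'-bb'-\Sigma\|_{\max}\prec T^{-1/2}$. For $i\in P$ it follows that

$$\kappa a_i-\hat b_i-\frac{v'\hat b}{\sqrt M}\prec\frac n{\sqrt T}\ll\sqrt{\frac nM}.$$

Thus $(\kappa+1)|a_i|\ge\frac12\sqrt{n/M}$ whp, and $\sqrt T|a_i|\ge c\sqrt{T/(nM)}$. This lower bound grows as a power of $N$.

For $i\in P$ we also have $\hat E_i=E_i-\sqrt T\,\hat b_i\hat u$. Hence

$$\frac1{|\mathtt T_i|}=\frac{\|\hat u\circ\hat E_i\|}{\sqrt T|a_i|}\le\frac{\|E\|_{\max}}{\sqrt T|a_i|}+\|\hat u\|_{\max}\ll1 .$$

All $M$ zero loadings in $P$ are therefore selected whp, and then $\mathrm{FDP}\ge M/(M+n)\to1$.

**Part (b).** It suffices to work along $N=(3j)^4$, $j\in\mathbb N$, where $N_1=3n$ for an integer $n$. Let $B$ have $n$ rows equal to each of

$$(1,4),\qquad(4,-1),\qquad(2,0),\qquad(0,1),$$

and let the other rows be zero. Then $b_1'b_2=0$, $D_1=21n$ and $D_2=18n$. Put $\hat D_k=\|\hat b_k\|^2=(1+o(1))D_k$.

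By Lemma 5(a), the number $\kappa=\hat b_1'a_2=\hat b_2'a_1$ satisfies

$$\kappa=\lambda\hat b_1'v_2+\hat D_1\Lambda_{12}=\lambda\hat b_2'v_1+\hat D_2\Lambda_{12},$$

where $v_1,v_2$ are the columns of $V$. Eliminating $\Lambda_{12}$ gives

$$(\hat D_1-\hat D_2)\kappa=\lambda(\hat D_1\hat b_2'v_1-\hat D_2\hat b_1'v_2).$$

Since $\|\Delta\|_1\ll n$, the matrix $V$ agrees with the sign of $B$ at all but $o(n)$ positions of $\mathcal S$. Its other entries lie in $[-1,1]$. Hence

$$\hat b_2'v_1\ge(4-1-1-o(1))n,\qquad\hat b_1'v_2\le(1-4+2+o(1))n,$$

and so $\kappa\ge(20-o(1))\lambda n$.

Next, orthogonality gives $\hat b_1'b_2+\hat b_2'b_1=-\Delta_1'\Delta_2\approx0$. By Lemma 5(c) and (d),

$$2\kappa=\hat b_1'a_2+\hat b_2'a_1\approx(\hat b_1'b_1-\hat b_2'b_2)H_{12}=(3+o(1))nH_{12}.$$

Therefore $H_{12}\ge(40/3-o(1))\lambda$. By Lemma 5(d), the same bound holds for $-H_{21}$.

At each of the $2n$ zero loadings in the rows $(2,0)$ and $(0,1)$, we now have $|(BH)_{ik}|\ge13\lambda$ whp. Also $|\sigma_iZ_{ik}|\le\sqrt T\lambda/2$ whp. Steps 1 and 2 of Section A.1 did not use (C2). They show that all but $o(n)$ of these zeros have

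$$|\mathtt T_{ik}|\ge12\sqrt T\lambda\ge12\sqrt L>\mathtt t_0 .$$

Since $|\mathcal S|=6n$, we obtain $\mathrm{FDP}\ge1/4-o(1)$ whp. ∎

## B Lemmas and Their Proofs

Lemmas 1 and 2 are all that the first assertion of Theorem 2 needs. Lemmas 3–5 concern the estimator.

**Lemma 1 (Replacement with relative error).** *For $K>0$ and $s\in\mathbb R$, let $g(x)=1/(1+e^{-K(x-s)})$. Let $\psi(x_1,x_2)$ be $g(x_1)$ or $g(x_1)g(x_2)$. Let $\xi_t$ be independent centered vectors in $\mathbb R^2$ whose coordinates have sub-Gaussian norm at most $\kappa_t$. Let $\gamma_t$ be independent centered Gaussian vectors with the same covariances. If $\beta=K^3\sum_t\kappa_t^3\le1$, then, with an absolute implied constant,*

$$\mathbb E\psi\Bigl(\sum_t\xi_t\Bigr)=(1+O(\beta))\,\mathbb E\psi\Bigl(\sum_t\gamma_t\Bigr).$$

*Proof.* From $g'=Kg(1-g)$ we get $|g^{(j)}|\le K^jg$ for $j\le3$. So every partial derivative of $\psi$ of order $j\le3$ is bounded in absolute value by $K^j\psi$. In particular,

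$$e^{-K\|x\|_1}\le\psi(w+x)/\psi(w)\le e^{K\|x\|_1}.$$

The second-order Taylor polynomial at $w$ therefore differs from $\psi(w+x)$ by at most $(K\|x\|_1)^3e^{K\|x\|_1}\psi(w)$. The first two moments of $\xi_t$ and $\gamma_t$ agree, and $K\kappa_t\le1$. Thus, for every $w$,

$$|\mathbb E\psi(w+\xi_t)-\mathbb E\psi(w+\gamma_t)|\le C(K\kappa_t)^3\psi(w)\le C'(K\kappa_t)^3\,\mathbb E\psi(w+\gamma_t).$$

Replace the summands one at a time, conditioning on the others, and multiply the resulting factors $1+O((K\kappa_t)^3)$. ∎

**Lemma 2 (Exceedance counts).** *Whp, uniformly in $0\le z\le\sqrt{2\log m}$,*

$$\#\{(i,k):|Z_{ik}|\ge z-1/L\}\le(1+o(1))\,mG(z)+O(L^3).$$

*Proof.* Condition on $F$ with $\|F\|_{\max}\le L$. Since $F'F=TI_r$, the vector $(Z_{ik})$ has covariance $\Omega=(\rho_{ij})\otimes I_r$, and $\|\Omega\|=O(1)$. Let $Z^*\sim N(0,\Omega)$. Take $g$ as in Lemma 1 with $K=L^3$, and put

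$$S=\sum_{i,k}g(Z_{ik}),\qquad S^*=\sum_{i,k}g(Z^*_{ik}),\qquad\mu=\mathbb ES^* .$$

For $n\ge1$, the Schur product theorem shows that $(\|\Omega\|I-\Omega)\circ\Omega^{\circ(n-1)}$ is positive semidefinite. That is, $\Omega^{\circ n}\preceq\|\Omega\|I$. Let $c_n$ be the coefficients of $g$ in the orthonormal Hermite basis. Since $g^2\le g$,

$$\operatorname{Var}S^*=\sum_{n\ge1}c_n^2\,\mathbf 1'\Omega^{\circ n}\mathbf 1\le m\|\Omega\|\sum_{n\ge1}c_n^2\le\|\Omega\|\mu .$$

Apply Lemma 1 to each term of $S$ and of $S^2$, with $\kappa_t=C\max_k|f_{tk}|/\sqrt T$. Then $\beta=O(L^{10}/\sqrt T)$. All terms are positive, so $\mathbb ES=(1+O(\beta))\mu$ and $\mathbb ES^2=(1+O(\beta))\mathbb ES^{*2}$. Hence

$$\mathbb E(S-\mu)^2\le C(\mu+\beta\mu^2).$$

By Chebyshev's inequality, except with probability $O(L^{-2})$,

$$S\le\mu+L\sqrt\mu+L\sqrt\beta\,\mu\le(1+o(1))\mu+L^3 .$$

Whp this holds at all $O(L^{3/2})$ points $s\in L^{-1}\mathbb Z\cap[-1,\sqrt{2\log m}]$.

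Given $z$, choose such an $s$ in $[z-3/L,z-2/L]$. Then $g\ge1-e^{-L^2}$ on $[z-1/L,\infty)$, and $g\le e^{-L^2}$ on $(-\infty,z-4/L]$. With $Q=1-\Phi$, it follows that

$$\#\{(i,k):Z_{ik}\ge z-1/L\}\le S+1,\qquad\mu\le mQ(z-4/L)+1 .$$

Finally, $Q(z-4/L)=(1+o(1))Q(z)$, because $|(\log Q)'|\le1+z$ on $(-\infty,z]$. Add the same bound for $-Z$. ∎

**Lemma 3 (Noise).**

*(a) $\|E\|_{\max}\le L$ whp, and $\|u_k\circ E_i\|-\sigma_i\ll1$.*

*(b) $\|W'b_k\|\prec\sqrt{N_k}$ and $b_j'Wu_k\prec\sqrt{N_1/T}$.*

*(c) $\|W'v\|\prec\|v\|+\|v\|_1/\sqrt T$ for all $v\in\mathbb R^N$. In particular, $\|W\|\prec1+\sqrt{N/T}$.*

*Proof.* Part (a) follows from a union bound and from Bernstein's inequality, given $F$, for $\sum_tu_{tk}^2(e_{ti}^2-\sigma_i^2)$. Part (b) follows from Markov's inequality, since the second moments are $b_k'\Sigma b_k$ and $b_j'\Sigma b_j/T$.

For (c), part (a) lets us replace $e_t$ by $e_t1\{\|e_t\|_{\max}\le L\}$. For $x>0$ put

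$$\nu(v,x)=\#\{t:|e_t'v|>x\},\qquad\bar\nu(v,x)=\mathbb E\nu(v,x)\le CT\|v\|^2/x^2 .$$

Let $x_n=L^2/\sqrt n$, and let $\mathcal V_n$ be the set of averages of $n$ signed coordinate vectors. Then $|\mathcal V_n|\le(2N)^n$. Since $\nu$ is binomial, $\mathbb Ee^{\nu}\le e^{2\bar\nu}$. So, except with probability $\sum_{n\ge1}(2/N)^n\to0$,

$$\nu(w,2x_n)\le2\bar\nu(w,2x_n)+2nL\qquad\text{for all }n\ge1,\ w\in\mathcal V_n .$$

Fix $E$ in this event, and fix $v$ with $\|v\|_1=1$. The vector $v$ is the mean of a random signed coordinate vector. Let $w$ be the average of $n$ independent copies of it. For any fixed $e$ with $\|e\|_{\max}\le L$, Hoeffding's inequality gives $\mathbb P_w(|e'(w-v)|>x_n)\le2e^{-L^2/2}$. As $4Te^{-L^2/2}<1$, some $w\in\mathcal V_n$ satisfies $\nu(w-v,x_n)+\bar\nu(w-v,x_n)<1$. For this $w$,

$$\nu(v,3x_n)\le\nu(w,2x_n)\le2\bar\nu(v,x_n)+2+2nL\le C(T\|v\|^2+L^5)/x_n^2 .$$

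Consecutive $x_n$ have ratio at most $\sqrt2$, and $\nu(v,x)=0$ for $x>L$. So $\nu(v,x)\le C(T\|v\|^2+L^5)/x^2$ for all $x>0$. The $j$th largest of the numbers $(e_t'v)^2$ is thus at most $C(T\|v\|^2+L^5)/j$. Summing over $j$ gives $\|Ev\|^2\le CL(T\|v\|^2+L^5)$, and (c) follows by homogeneity. ∎

**Lemma 4 (Rates).** *If $\tau>1-\alpha_r$ and (C3) holds, then*

$$\varepsilon+\|\Delta\|_{\rm F}\prec\omega,\qquad\|\Delta\|_1\prec\sqrt T\omega^2,\qquad\|\hat u_k-u_k\|\prec\omega/\sqrt{N_k}. \tag{B.1}$$

*Under (C1) and (C3), moreover, for all $v\in\mathbb R^N$,*

$$\|\Delta_k\|_*\ll N_1,\qquad v'W(\hat u_k-u_k)\ll\|v\|_*/\sqrt T. \tag{B.2}$$

*Proof.* Suppose that two symmetric matrices differ by at most $\varepsilon$ in spectral norm. By Weyl's inequality, their $k$th eigenvalues differ by at most $\varepsilon$. If the $k$th eigenvalue of the first is at distance $\gamma>0$ from its other eigenvalues, then the corresponding unit eigenvectors, suitably signed, differ by at most $2^{3/2}\varepsilon/\gamma$. This form of the Davis–Kahan theorem is Corollary 1 of Yu et al. (2015).

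Apply these facts to $\begin{pmatrix}0&M\\M'&0\end{pmatrix}$ for $M=BU'$ and $M=\hat B\hat U'$. The first matrix has $k$th eigenvalue $\|b_k\|$, with eigenvector $(b_k/\|b_k\|,u_k)/\sqrt2$. The second has the same form; if $\hat b_k=0$, complete the normalized columns of $\hat B$ to an orthonormal set. Assumption 2 gives $\gamma\ge c\sqrt{N_k}$. Hence

$$\|\hat u_k-u_k\|\le C\varepsilon/\sqrt{N_k},\qquad\|\Delta\|_{\rm F}\le C\varepsilon. \tag{B.3}$$

Comparing the objective at $(\hat U,\hat B)$ with its value at the feasible point $(U,B)$ gives

$$\tfrac12\varepsilon^2+\lambda\|\Delta\|_1\le2\lambda\sum_{(i,k)\in\mathcal S}|\Delta_{ik}|+\langle W'B,\hat U-U\rangle+\langle W'\Delta,\hat U-U\rangle+\langle WU,\Delta\rangle .$$

We bound the four terms using (B.3) and Lemma 3.

- The first is $\lesssim\lambda\sqrt{N_1}\,\varepsilon\prec\omega\varepsilon$.
- The second is at most $\sum_k\|W'b_k\|\,\|\hat u_k-u_k\|\prec\varepsilon$.
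- The third is $\lesssim\|W\|\varepsilon^2/\sqrt{N_r}\ll\varepsilon^2$, because $\tau>1-\alpha_r$.
- If $\tau<1$, the fourth is at most $\lambda\|\Delta\|_1/2$ whp, by (C3). If $\tau\ge1$, it is $\lesssim\|W\|\varepsilon\prec\varepsilon$.

Thus $\varepsilon^2+\lambda\|\Delta\|_1\prec\omega\varepsilon$, which with (B.3) proves (B.1).

The first part of (B.2) follows from (B.1) and (A.1). For the second, Lemma 3(c) gives $\|W'v\|\prec\omega\|v\|_*/\sqrt{N_1}$. By the Cauchy–Schwarz inequality and (A.1),

$$v'W(\hat u_k-u_k)\prec\frac{\omega^2\|v\|_*}{\sqrt{N_1N_r}}\ll\frac{\|v\|_*}{\sqrt T}.\qquad∎$$

**Lemma 5 (First-order conditions).** *Assume (C1) and (C3), and define $p$ and $\approx$ as in Section A.1.*

*(a) Whp, $\hat B'A$ is symmetric and $A-\hat B=\lambda V+\hat B\Lambda$. Here $\Lambda$ is symmetric with zero diagonal, $\|V\|_{\max}\le1$, and $V_{ik}=\operatorname{sgn}\hat b_{ik}$ whenever $\hat b_{ik}\ne0$.*

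*(b) For $j\le p$ and all $w\in\mathbb R^N$, $\ w'(a_j-\hat b_j)\lesssim\lambda\|w\|_*$.*

*(c) If $w$ is a column of $B$ or $\hat B$, then $w'a_k\approx\sum_l(w'b_l)H_{lk}$.*

*(d) For $j\le p$ and all $k$, $\ H_{jk}+H_{kj}-2\cdot1\{j=k\}\ll T^{-1/2}$.*

*Proof.* (a) Replacing $\hat U$ by $\hat UO$, with $O$ orthogonal, affects the objective only through $-\operatorname{tr}(\hat B'AO)$. Stationarity at $O=I$ makes $\hat B'A$ symmetric.

With $\hat U$ fixed, $\hat B$ minimizes the convex function $\frac12\|A-\tilde B\|_{\rm F}^2+\lambda\|\tilde B\|_1$ subject to $\tilde b_j'\tilde b_k=0$ for $j<k$. The linear combinations of the constraint gradients are the matrices $\hat B\Lambda$, with $\Lambda$ symmetric and zero on the diagonal. These gradients are independent whp, because $\|\Delta\|_{\rm F}\ll\sqrt{N_r}$ gives $\hat B$ full column rank. Under this independence, the multiplier rule states that some subgradient of the objective is a linear combination of the constraint gradients (Clarke, 1983, Theorem 6.1.1). That is the stated equation.

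(b) Write $v_k$ for the columns of $V$. For $k\ne j$, the two statements in (a) give

$$(\|\hat b_j\|^2-\|\hat b_k\|^2)\Lambda_{jk}=\lambda(\hat b_k'v_j-\hat b_j'v_k).$$

For $j\le p$, the coefficient of $\Lambda_{jk}$ is at least $cN_1$ in absolute value whp. Also $\|\hat B\|_1\lesssim N_1$ by (B.2). Thus $\Lambda_{jk}\lesssim\lambda$, and

$$|w'(a_j-\hat b_j)|\le\lambda\|w\|_1+\sum_k\|w\|\,\|\hat b_k\|\,|\Lambda_{jk}|\lesssim\lambda\|w\|_* .$$

(c) The difference of the two sides is $w'Wu_k+w'W(\hat u_k-u_k)$. By Lemma 3(b), (B.2) and $\|WU\|_{\max}\prec T^{-1/2}$, the first term is $\prec(\sqrt{N_1}+\|\Delta\|_1)/\sqrt T\ll N_1/\sqrt T$. The second is $\ll N_1/\sqrt T$ by (B.2), since $\|w\|_*\lesssim N_1$.

(d) The expression equals $-(\hat u_j-u_j)'(\hat u_k-u_k)$. By (B.1) and (A.1), this is $\prec\omega^2/\sqrt{N_1N_r}\ll T^{-1/2}$. ∎
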